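# On the Universality of Minimal Model Finding for Positive CNF Theories with Two Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal model of a positive CNF theory can be found in polynomial time if the theory is head-cycle-free or head-elementary-set-free. We ask where the exact frontier of tractability lies among classes generated by a *pattern*, that is, classes of unions of copies of one fixed positive CNF over unary predicates. We prove that every NP search problem is polynomial-time Turing equivalent to minimal model finding for some pattern with only two predicates. Hence, if P ≠ NP, some patterns are neither tractable nor NP-hard, and neither the tractable nor the intractable patterns are recursively enumerable. The same holds for finding coordinatewise minimal solutions for finite constraint languages over the three values 0 < +, 0 < −, and over a chain of four values. Unless P = NP, two predicates and three values are optimal, because the Boolean case has a dichotomy.

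## 1. Introduction

Circumscription, diagnosis and the semantics of disjunctive logic programs all rest on minimal models. Finding one is NP-hard even for positive theories, which always have a model [6, 7], so much work has gone into tractable classes. Ben-Eliyahu-Zohary and Palopoli [4] gave an elimination algorithm for head-cycle-free (HCF) theories. Angiulli, Ben-Eliyahu-Zohary, Fassetti and Palopoli [1] extended it to head-elementary-set-free (HEF) theories, and later developed decompositions along the dependency graph [2]. The declared aim of [1] is to push back the tractability frontier of minimal model finding.

The natural end of this line of research would be a complete description of the frontier. Such descriptions are usually sought for classes generated by a fixed finite stock of constraints, and in that setting there is reason for hope. Satisfiability is polynomial or NP-complete for every finite constraint language over a finite domain [15, 5, 16]. Minimal model checking has a dichotomy over the Boolean domain [11]. Model checking for circumscription with varying atoms has one over three values [14].

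We show that, unless P = NP, minimal model finding admits no effective classification in this setting. Two unary predicates already realize the complexity of every NP search problem. There are patterns equivalent to factoring, to finding a graph isomorphism, and to computing a Nash equilibrium of a bimatrix game.

The closest earlier results we know concern other problems. Feder and Vardi [9] proved that monotone monadic SNP with inequality captures NP up to polynomial-time equivalence; a detailed proof is in [3]. Lutz and Wolter [13] proved non-dichotomy and undecidability results for ontologies with functional roles. From these works we borrow the use of clocked machines, the idea of making malformed inputs easy, and the idea of testing a grid with freely chosen markers.

Our setting has neither inequality nor functionality. It also has no auxiliary atoms, since every atom is minimized. The main difficulty is the bound on the number of values. Each cell of a computation must be spread over many variables, and an input may repeat, permute and share those variables at will. Most of the paper is devoted to a code under which all such irregularities can be eliminated in polynomial time.

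Section 2 states the problems and results. Section 3 encodes computations in colored networks, and Section 4 constructs the code. Section 5 gives the elimination algorithm and proves the main theorem. Section 6 derives the consequences, and Section 7 concludes. Three technical lemmas are proved in the Appendix.

## 2. Problems and main results

### 2.1 Preliminary definitions

A *clause* H ← B consists of two sets of atoms. A set M of atoms satisfies it if B ⊈ M or H ∩ M ≠ ∅. A *theory* is a finite set of clauses, and it is *positive* if no head H is empty. A model is *minimal* if no proper subset of it is a model.

**Definition 1 (Pattern).** A *pattern with k predicates* is a positive theory Θ over atoms p_j(X_i), where 1 ≤ j ≤ k and 1 ≤ i ≤ r. A *copy* of Θ is obtained by replacing X_1, …, X_r with object names, not necessarily distinct. The class 𝒞(Θ) consists of all finite unions of copies of Θ.

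For fixed Θ, the copies contained in a given theory can be listed in polynomial time. So 𝒞(Θ) is recognizable in polynomial time.

**Example 1.** Let Θ = {p(X) ∨ q(X) ← ; p(Y) ← q(X)}. A member of 𝒞(Θ) has one copy of Θ for each arc of a directed graph. In general, 𝒞(Θ) consists of the groundings, over arbitrary databases, of a fixed positive disjunctive Datalog program. The program has k unary derived predicates, and each rule is guarded by the database atom e(X_1, …, X_r).

A *language* Γ over a finite partially ordered set is a finite set of nonempty relations on it. An *instance* is a list of constraints, each applying a relation of Γ to a tuple of variables, with repetitions allowed. Solutions are ordered coordinatewise. We write V for the set {0, +, −} with 0 < + and 0 < −, where + and − are incomparable.

### 2.2 Problems

- **MMFP(Θ):** given a theory in 𝒞(Θ), find a minimal model.
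- **MIN(Γ):** given an instance of Γ, find a minimal solution or report that there is none.
- **Search(R):** given a string x, find a *witness* y with R(x, y) or report that there is none. Here R is polynomially balanced and decidable in polynomial time. These are the *NP search problems*.

A problem is *tractable* if it is solvable in polynomial time. Equivalence and NP-hardness refer to polynomial-time Turing reductions, which must work whichever correct answers the oracle gives.

### 2.3 Contributions and road map

**Theorem 2.1.** From a polynomially clocked verifier for an NP search problem R, one can construct

1. a language Γ_R over V,
2. a pattern Θ_R with two predicates, and
3. a language Γ′_R over the four-element chain,

such that MIN(Γ_R), MMFP(Θ_R) and MIN(Γ′_R) are all equivalent to Search(R).

**Theorem 2.2.** Assume P ≠ NP. Then some pattern with two predicates has an MMFP that is neither tractable nor NP-hard. Among the patterns with two predicates, neither the tractable nor the intractable ones are recursively enumerable. Both statements also hold for languages over V and over the four-element chain.

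The next statement follows readily from known results. It shows that Theorem 2.2 fails for one predicate and for two values.

**Proposition 2.3.** For every language Γ over two values, MIN(Γ) is tractable or NP-hard, according to a decidable criterion. The same holds for MMFP(Θ) when Θ has one predicate.

The construction works as follows. Every assignment without zeros is a solution, and it chooses a color for each cell of a network. A smaller solution must keep these colors and satisfy the conditions of the network. If the network is a proper grid, this amounts to finding a witness, whatever the colors are. Otherwise we can either solve the network directly, or choose colors under which nothing smaller exists.

## 3. Colored networks

Fix R. The *directions* are →, ←, ↑, ↓, and −δ denotes the direction opposite to δ. A *label* is a symbol from {0, 1, □} together with a set of directions, called its *flags*. A *rectangle* is a rectangular array of labels in which an entry has flag δ exactly when it is last in direction δ.

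We use the standard tableau encoding of computations in the following form.

**Lemma 3.1.** There is a finite set of tiles, with a set Q_λ of allowed tiles for each label λ and with horizontal and vertical compatibility relations, for which the following holds. Given a rectangle, one can in polynomial time either establish that it has no tiling or compute a string x that it *represents*. This means that tilings and witnesses for x can be computed from one another in polynomial time. A rectangle representing a given x can be computed in polynomial time.

*Proof.* Take a nondeterministic machine with one semi-infinite tape that guesses and checks a witness. Clock it so that all computations on x take the same polynomial number of steps and visit the same tape cells.

Use the usual tiles for its tableau. They require the lowest row to be an initial configuration spelling the symbols of its labels. They keep the head inside the rectangle, repeat halted configurations, and require the top row to accept. Symbols of labels in other rows are ignored.

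A rectangle whose lowest row spells x□…□ represents x if the computations on x fit inside it. This is tested by simulating any one of them. All other rectangles have no tiling. □

A *datum* consists of a label, four signs κ_δ ∈ {+, −}, a bit *ok*, and either a tile or the value *idle*. Let D be the finite set of data. A *state* is a *color* in {+, −} together with a datum.

**Definition 2 (Network).** A *condition of type λ* applies to a center cell u, to a cell u_→ unless λ has flag →, and to a cell u_↑ unless λ has flag ↑. It makes the following demands on their states, where u_δ ranges over those of u_→, u_↑ that are present.

- **(N1)** The label of u is λ. The label of u_δ lacks flag −δ and agrees with λ on the two flags perpendicular to δ.
- **(N2)** κ_δ(u) is the color of u_δ, and κ_{−δ}(u_δ) is the color of u. If both cells are present, then κ_↑(u_→) = κ_→(u_↑).
- **(N3)** If every u_δ is ok, then u is ok.
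- **(N4)** If u is ok and λ has flags ← and ↓, then u is not idle.
- **(N5)** If u is not idle, then its tile is in Q_λ and every u_δ has a compatible tile.

A *network* is a nonempty finite set of conditions, whose cells need not be distinct. For a coloring γ of the cells, a *γ-solution* is a choice of data satisfying all conditions.

**Lemma 3.2.**

1. From x one can compute in polynomial time a connected network that, for every γ, has a γ-solution if and only if x has a witness. A witness can be extracted from any such solution.
2. Given any connected network, polynomial time and one call to Search(R) suffice to find either a coloring γ with no γ-solution, or a solution for the constant coloring +.

*Proof.* A rectangle defines a network with one condition centered at each entry. In any solution, all cells are ok by (N3), so their tiles form a tiling by (N4) and (N5). Conversely, a tiling gives a γ-solution for every γ, by letting each κ_δ record the color of the adjacent cell. With Lemma 3.1, this proves part 1, and it proves part 2 for networks of rectangles.

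Now take an arbitrary connected network. If a condition has center u and u_δ = w, call w a δ-neighbor of u, and call u a (−δ)-neighbor of w. Look for one of two defects:

- a cell has two distinct δ-neighbors;
- in some condition, a ↑-neighbor of u_→ differs from a →-neighbor of u_↑.

In either case, giving the two cells different colors makes (N2) unsatisfiable. So assume there is no defect.

The demands (N1) only equate components of labels or fix their values, so they can be solved in polynomial time. If they have no solution, any coloring will do. Otherwise compute the least set O of cells that (N3) forces to be ok.

Suppose no condition with flags ← and ↓ has its center in O. Then take a solution of (N1), set every κ_δ to +, make exactly the cells in O ok, and make all cells idle. This is a solution for the coloring +.

Otherwise let o ∈ O be such a center. Labels of centers are fixed and neighbors are unique, so each cell of O is the center of exactly one condition. Its right and upper neighbors, when present, entered O before it did. Hence moving right or up from o stays in O and terminates.

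By (N1), the flags ↑, ↓ are constant along rows and the flags ←, → along columns. Since there is no defect, all squares close. The cells reached from o therefore form an array (v_{ij}) with the flags of a rectangle. They are distinct, because i and j are the numbers of steps one can move left and down from v_{ij}.

A cell with flag ← or ↓ has no neighbor in that direction. Together with uniqueness of neighbors, this shows that every condition mentioning a cell of the array is centered in the array. By connectivity, the network is that of a rectangle. □

## 4. A three-valued code

### 4.1 Definition of the code

A word over V is *total* if it has no zero. We represent states by words so that each total word determines a color but leaves the datum free.

The positions of a word are three *color positions* g_1, g_2, g_3 and two identical *units* A and B. A unit consists of three *banks*, each with one position for every d ∈ D, and the nodes of a complete binary tree of height h. The children of a node are named + and −.

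Nodes of depth h − 1 are *gates*, and nodes of smaller depth are *steering nodes*. Color positions and bank positions are called *payload*.

A *mode* of a unit specifies

- an *active* bank,
- a *probe*, which is a color position or a position in one of the unit's other two banks, and
- an index s ∈ {1, 2, 3}.

Choose m so that 2^{m−1} is at least the number of modes. Assign modes to gates, in the same way in both units, so that every mode occurs below every node of depth h − m. Put

T = 2h + 9, ℓ = ⌊log₂ T⌋ + 4, K = 2ℓ + 4.

Since K = O(log h), we can fix h so large that

2^{h−m−K} > K and T > 6|D| + 3.

**Definition 3 (Run).** Given a total word χ and a datum d, a unit *runs* as follows.

1. It reads its root and moves to the child named by the sign found there. It continues in this way until it has read a gate z.
2. Using the mode of z, it reads position d of the active bank, the probe, and the two color positions other than g_s. If those two differ, it also reads g_s.
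3. It multiplies the signs of z, of position d of the active bank, and of the probe. It reads the child of z named by the product. The sign of this leaf is its *output*.

**Definition 4 (Codeword).** The pair (χ, d) may *use* A alone if A outputs −, B alone if B outputs −, and both units if both output +. Each permitted choice *produces* a codeword, which agrees with χ on the positions read by the units used and is zero elsewhere. Its datum is d. Its color is the majority sign of χ on g_1, g_2, g_3, which we also call the color of χ.

**Example 2.** If each unit were a single position that outputs its own sign, the rule would give the words (−, 0), (0, −) and (+, +). Every total word lies above one of them, yet no position is always nonzero. This kind of irreducibility is reminiscent of the subcube partitions studied in [10].

**Lemma 4.1.**

1. For every total χ and every d, some codeword below χ has datum d. Every codeword below χ is produced by χ.
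2. A codeword determines its color and its datum.
3. Distinct codewords are incomparable.
4. A codeword has a zero entry, and it has between 1 and T nonzero entries.

*Proof.* Whatever the outputs are, some choice is permitted. A run depends only on the signs it reads. This proves part 1.

The datum is the only nonzero position in the active bank of a used unit, and the color positions read determine the majority. This proves part 2.

If c ≤ c′, both are produced by one total word. A unit used in c is used in c′, with the same mode and hence the same datum and output. That output determines whether the other unit is used, so c = c′.

Finally, a used unit reads h + 1 nodes and at most two bank positions, and there are three color positions. □

A mode *omits* a payload position q if q is neither its probe nor in its active bank and, when q is a color position, q = g_s. A run in that mode does not read q, provided, for a color position, that the other two agree. There are three banks, so for any position that a unit can probe and any other payload position, some mode probes the first and omits the second.

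### 4.2 Properties of blocks

A *block* places a variable or one of the constants +, − at each position. Exchanging the two units preserves codewords and their states, so we identify blocks that differ only by this exchange.

A *realization* of a block is an assignment to its variables that makes it a codeword. A block is *plain* if it consists of pairwise distinct variables. It is *settled* if the all-zero assignment is a realization. By Lemma 4.1(3), a settled block has no other realization.

A *signing* is a partial map from variables to {+, −}. An assignment is *compatible* with it if it gives no signed variable the opposite sign. A signing *forces* a property in a plain block if the property holds in every compatible realization. Forcing is preserved when the signing is extended.

The first lemma says how much control signings give.

**Lemma 4.2.** Let u be a plain block.

**(a)** Let Φ sign at most K variables of u, and let x be a variable of u. If x is at a color position, assume that Φ does not give opposite signs to the other two. Then Φ extends, by signing variables of u, to a signing that forces x = 0 in u.

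**(b)** Let S be a set of variables of u with 1 ≤ |S| ≤ T, and let Y ⊆ S with |Y| ≤ 3. There are x ∈ S and a signing of variables of u that forces x ≠ 0 and, if |S| ≥ 2, forces x′ = 0 for some other x′ ∈ S. It signs at most K members of S, gives + to the color variables of u, and gives − to no member of Y ∖ {x}.

The other two lemmas deal with constants, repetitions and overlaps.

**Lemma 4.3.** A block is plain or settled if it satisfies both of the following.

- **(H1)** Each of its variables is zero in some realization.
- **(H2)** Every total signing of its variables has a realization below it.

**Lemma 4.4.** Let u and w be different plain blocks that share at least two variables. There is a total signing of their variables with this property: if a compatible assignment makes each of u and w either total or a codeword, then it makes both total.

## 5. An elimination algorithm

### 5.1 The language and its safe signings

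For each label λ, the language Γ_R has a relation with one block of coordinates for each cell in a condition of type λ. The relation contains

- all total tuples, and
- all tuples of codewords whose states satisfy the condition.

We allow instances to contain the constants + and −. Every total assignment is a solution. In any solution, the blocks of a constraint are either all total or all codewords.

**Definition 5 (Safe signing).** A nonempty signing Φ is *safe* if every solution compatible with Φ extends Φ.

Safe signings play a role similar to the steady sets of [1]. Suppose we substitute a safe Φ into an instance and find a minimal solution g of the result. Then Φ ∪ g is a minimal solution of the original instance, because any solution below it is compatible with Φ and hence extends Φ. A signing that is safe for one constraint is safe for the whole instance.

**Lemma 5.1.** Suppose a constraint contains a variable and has no safe signing of its own. Then either all its blocks are plain, or all are settled. In the second case, its solutions are exactly the total assignments and the all-zero assignment.

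*Proof.* The constraint has a non-total solution, since otherwise any total signing would be safe. So each block contains a variable.

If a variable violated (H1) in some block, giving it + would be safe. A total signing violating (H2) would also be safe. By Lemma 4.3, every block is plain or settled.

If both kinds occur, then the center and some other block are of different kinds. By (N2), the settled one dictates the color of the plain one. Giving the opposite sign to all variables of the plain block prevents it from being a codeword. That signing is safe, a contradiction.

If all blocks are settled, the only possible non-total solution is the all-zero assignment, and we saw that a non-total solution exists. □

Call an instance *regular* if all blocks are plain and different blocks share at most one variable. Its *components* are the classes of constraints connected through common blocks. In a solution, the blocks of a component are all total or all codewords. In the second case we call the component *lowered*. If a variable is zero, every component containing it is lowered.

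The *incidence multigraph* has the components and the variables as its nodes. It has an edge between J and x for each block of J that contains x.

**Lemma 5.2.** If the incidence multigraph of a regular instance has a cycle, a safe signing can be found in polynomial time.

*Proof.* Take a shortest cycle J_1, x_1, …, J_t, x_t. Here x_i lies in a block u_i of J_i and in a block w_{i+1} of J_{i+1}, with indices modulo t. We construct a signing that forces x_t ≠ 0 in w_1 and forces x_i = 0 in every u_i.

If t = 1, the blocks u_1 and w_1 are different and share only x_1. Apply Lemma 4.2(b) to w_1 with S = {x_1}, and then Lemma 4.2(a) to u_1.

If t ≥ 2, different blocks of one component are disjoint. If u_1 ≠ w_1, treat them separately by Lemma 4.2. If u_1 = w_1, apply part (b) with S = {x_1, x_t}, reversing the cycle if necessary.

Now apply part (a) to u_2, …, u_t in turn. This is allowed because at most one variable of u_i other than x_i has already been signed. For t = 2 this follows from regularity. For t ≥ 3, minimality of the cycle implies that J_i shares only x_{i−1} and x_i with the other components on it.

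Extend the signing to all variables of w_1, u_1, …, u_t, and consider a compatible solution. If J_i is lowered, then x_i = 0, so J_{i+1} is lowered. Continuing around the cycle gives x_t = 0 with J_1 lowered, a contradiction. So no J_i is lowered, and the signing is safe. □

### 5.2 The algorithm

Apply the first applicable step, and repeat until the instance is empty.

1. Delete a constraint without variables, or give 0 to a variable that occurs in no constraint and remove it.
2. If a single constraint has a safe signing, substitute it.
3. If a constraint contains a constant, merge all its variables into one and delete the constraint.
4. If two different blocks share at least two variables, substitute the signing of Lemma 4.4.
5. If the incidence multigraph has a cycle, substitute the signing of Lemma 5.2.
6. Choose a component J that shares at most one variable x with the other components. Compute a minimal solution f of J, with f(x) ≠ 0 if x exists. Record f, delete J, and substitute f(x) for x.

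**Theorem 5.3.** With an oracle for Search(R), the algorithm finds in polynomial time a minimal solution of every instance of Γ_R, even one containing the constants + and −.

*Proof.* We show that each step can be carried out, and that a minimal solution after the step yields one before it. For step 1 this is clear. Step 2 is a search of constant size for each constraint.

In step 3, Lemma 5.1 shows that the constraint says exactly that its variables are all zero or all nonzero. A solution of the merged instance gives them one common value. Any solution below it also gives them one common value, so minimality is preserved.

When step 4 is reached, all blocks are plain by Lemma 5.1, and the signing of Lemma 4.4 is safe. When step 5 is reached, the instance is regular.

When step 6 is reached, the incidence multigraph is a forest. After its variables of degree one are removed, it has a node of degree at most one, which must be a component. This is J. The blocks of J are pairwise disjoint, so we may regard them as the cells of a connected network. Apply Lemma 3.2(2). There are two outcomes.

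- *We obtain a coloring γ with no γ-solution.* Let f give all variables of each block the color of that block. A smaller solution would lower J and give a γ-solution. So f is minimal, and it is total.
- *We obtain a solution for the coloring +.* By Lemma 4.2(b), there is a total signing of J that gives every block color + and forces x ≠ 0 in its block. Let f give each block a codeword below this signing with the required datum. Then f is a solution of J, and it is minimal by Lemma 4.1(3).

Let g be a minimal solution of the remaining instance. A solution below f ∪ g agrees with f on J, by minimality of f. It therefore agrees with g elsewhere.

Every step takes polynomial time and decreases the number of variables plus constraints. □

### 5.3 Proof of Theorem 2.1

*Part 1.* Theorem 5.3 gives one reduction. For the other, given x, take the network of Lemma 3.2(1) and replace its cells by pairwise disjoint plain blocks. Let f be a minimal solution of this instance.

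If f has a zero, all blocks are codewords, and their states yield a witness. If f is total, let γ be the coloring it defines. A witness would give a γ-solution, and by Lemma 4.1(1) a solution strictly below f. So x has no witness.

*Part 2.* Represent a variable X by the atoms p(X) and q(X). The values 0, +, − correspond to the sets ∅, {p}, {q} of true predicates. This correspondence preserves and reflects the order. Write ⊤ for {p, q}.

For each relation of Γ_R, consider every truth assignment that is neither in the relation nor constantly ⊤. Exclude it by the clause whose head lists its false atoms and whose body lists its true atoms. These clauses are positive. Let Θ_R be the union of the resulting theories, written on disjoint sets of variables.

A theory in 𝒞(Θ_R) then corresponds to an instance of Γ_R. On each part of that instance connected through shared variables, a model is either a solution over V or constantly ⊤. In the second case it is not minimal, since the constant assignment + is smaller. Thus the minimal models are exactly the minimal solutions.

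Conversely, any instance of Γ_R gives a theory in 𝒞(Θ_R) once each constraint is padded with the other relations on fresh variables. The padding is disconnected from the original variables, so a minimal model restricts to a minimal solution.

*Part 3.* On the chain 1 < 2 < 3 < 4, encode 0, +, − by the pairs (1, 2), (3, 4), (4, 3). This is an order embedding. Let Γ′_R be the image of Γ_R. Then MIN(Γ_R) reduces to MIN(Γ′_R).

Given an instance of Γ′_R, draw an arc between the two variables of each encoded pair. Consider a weakly connected component that has an arc.

If no variable in it is both a tail and a head, all its arcs encode the same value in every solution. The component then acts as a single variable over V.

Otherwise its variables must take the values 3 and 4, alternating along arcs. If the component is not bipartite, there is no solution. If it is bipartite, its two possible assignments are incomparable, so we may fix either one. Its arcs then become constants + and −.

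Theorem 5.3 applies to the resulting instance. □

## 6. Consequences for the tractability frontier

*Proof of Theorem 2.2.* Encode propositional formulas so that they can be padded. For a set G of lengths, decidable in polynomial time from unary input, let R_G(x, y) say that |x| ∈ G and y satisfies x. By self-reduction with padding, Search(R_G) is equivalent to SAT restricted to lengths in G.

If P ≠ NP, Ladner's construction [12] gives a G for which this restriction is neither in P nor NP-hard under Turing reductions. Theorem 2.1 now gives the first claim.

For a Turing machine M, let G_M be the set of all n such that M has not halted on empty input within n steps. If M halts, G_M is finite and the associated search problem is tractable. Otherwise G_M contains every length and the problem is NP-hard. Using the complement of G_M reverses the two outcomes.

The construction of Theorem 2.1 is effective. So non-halting reduces both to tractability and to intractability, and neither property is recursively enumerable. □

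In particular, if P ≠ NP, every effective list of decidable sufficient conditions for tractability misses some tractable pattern with two predicates.

*Proof of Proposition 2.3.* If the two values are incomparable, every solution is minimal and Schaefer's theorem [15] applies. So let the order be 0 < 1.

If every relation contains the all-zero tuple, the problem is trivial. If Γ is Horn, dual Horn, bijunctive or affine, satisfiability with constants is polynomial [15]. We can then compute the lexicographically least solution, which is minimal.

Suppose neither case holds. If some relation lacks the all-one tuple, satisfiability is NP-complete [15]. Otherwise, a relation that lacks the all-zero tuple expresses x = 1 when applied to (x, …, x).

Creignou and Hébrard [8] proved that, outside the four classes above, it is NP-complete to decide whether an instance has a nonconstant solution. Such a solution exists exactly when, for some variable x, the all-one assignment is not minimal after adding x = 1. Hence MIN(Γ) is NP-hard.

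A pattern with one predicate defines a single Boolean relation, so the last claim follows. □

## 7. Conclusions

Minimal model finding for a fixed positive pattern has a dichotomy with one predicate, and realizes every NP search problem with two. Further tractable classes can still be found, but if P ≠ NP no effective criterion covers them all.

The patterns constructed here are large. Their classes, unlike HCF and HEF, are not closed under deleting clauses or projecting onto a model. The results therefore do not classify minimal model checking, and they do not describe the inputs on which the incomplete elimination algorithm of [1] succeeds.

Two small cases remain open. One is the chain of three values. The other is that of two sorts of Boolean atoms, where p(X) and q(X) may be renamed independently of each other.

## Appendix

To *steer* a unit to a node means to sign the ancestors of that node so that the run passes through it. In a plain block this is possible for every inner node. It is also possible for a leaf once all payload is signed +. Giving both leaves of the gate reached the same sign fixes the output, whatever the datum is.

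### Proof of Lemma 4.2

**(a)** In each tree, at least 2^{h−m−K} > K nodes of depth h − m can be reached without contradicting Φ. So the subtree of one of them contains no signed variable. By steering into it, we can give that unit any mode and any output.

If x lies in a unit, give that unit output + and the other output −. The unit of x is then unused. If x is at a color position, give the other two color variables equal signs and choose modes that omit x in both units.

**(b)** A *thrifty walk* descends a tree for ℓ steps, signing the nodes it leaves. At a member of Y it takes sign +. Elsewhere it moves to a child whose subtree contains the fewest members of S.

At least ⌊log₂ T⌋ + 1 of its steps halve the number of members of S below it. So it ends at a subtree disjoint from S, having signed at most ℓ members of S. If it starts at depth at most one, that subtree offers every mode and every output, since ℓ + 1 ≤ h − m.

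Below, x′ is any member of S other than x, if there is one.

*Case 1: S contains a root or a payload variable.* Let x be a root if possible, and a payload variable otherwise. Let U be its unit, taking U = A for a color variable. Give + to the color variables.

Sign the root of U, leading away from x′ if x′ is a node of U. Continue with a thrifty walk. Then choose output − and a mode that probes x if x is payload and omits x′ if x′ is payload. In the other unit, take a thrifty walk and choose output +.

Only U is used, so x ≠ 0 and x′ = 0 are forced. The root of U is either x or outside S. At most 1 + 2ℓ + 3 = K members of S are signed, and no member of Y ∖ {x} gets −.

*Case 2: S contains only nodes other than roots.* Let x have least depth, so that none of its ancestors is in S. Give + to all payload and steer to x. If x′ is a descendant of x, sign x to lead away from it.

In the other tree, sign the root, leading away from x′ if x′ lies there. Take a thrifty walk and choose output +. The unit of x is then used, x is read, and x′ is not. At most ℓ + 1 members of S are signed, and the condition on Y holds. □

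### Proof of Lemma 4.3

*Case 1: some unit, say A, contains a constant.* Then A is used in every realization.

Suppose a unit is used in every realization. By (H1), its root is a constant. This fixes the next node read, which is then also a constant, and so on down to the gate. The probe and the color positions that it reads are constants for the same reason.

We claim that some leaf of A or B is a constant. Otherwise, give − to the variables at the leaves of B and + to all others, and take a realization below this signing. It uses A. Since B outputs −, it uses A alone. So A reads a leaf with sign −. The variable at that leaf also occurs at a leaf of the unused unit B, where it is zero. This is a contradiction.

Let U be a unit with a constant leaf. Every realization uses U and reaches this leaf. The gate and the probe are constants, so the position read in the active bank always has the same sign η.

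Give −η to all variables. A realization below this signing must read a constant in the active bank of U. That constant is nonzero in every realization, so all realizations have the same datum.

The output of U is constant, so the other unit is used either never or always. In the second case its whole run is fixed, and by (H1) it reads only constants. Hence every nonzero position of a realization holds a constant, and the block is settled.

*Case 2: the units contain only variables.* We use the following observation for a unit U.

> (∗) If a total signing gives + to every leaf variable of the other unit that does not occur in U, then every realization below it uses U.

Otherwise the other unit would be used alone and would read a leaf with sign −. The variable at that leaf occurs in U, and so would be zero.

We now exclude constants and repetitions in stages, using (H2) each time.

*Steering nodes.* Suppose a steering node p of U shares its variable with another node q of U, and take p of least depth. Then we can steer to p and sign p so that the run misses q. Give + to everything else. By (∗), a realization below this signing reads p and not q, a contradiction.

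We can therefore *run U alone* through any gate: steer to it, give − to its two leaves, and give + to everything else. By (∗), U is used. Its output is −, so the other unit is not used.

*Payload and the other unit.* Running U alone through a gate that probes p shows that, if p holds a variable, this variable does not occur in the other unit. In particular, color variables occur in neither unit. They may thus be signed freely when a unit is run alone.

*Color positions.* If one of them holds a constant, we can choose s so that g_s holds a constant and the other two can be given equal signs. Indeed, if all three hold constants, two of those agree. Otherwise any constant position will do.

Running A alone in a mode that omits g_s now gives a contradiction. If two color positions hold the same variable, a mode that omits one of them gives a contradiction too.

*Banks.* Suppose a bank position p of U shares its variable with another position q of U. If q is the root, run U alone in a mode that omits p. If q is a bank position, use a mode that probes p and omits q. If q is any other node, use a gate that probes p in the half of the tree not containing q. In each case exactly one of p and q is read, a contradiction.

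*Remaining nodes.* Every payload variable now occurs once, so we may give them all +. Gates then behave like steering nodes. The argument for steering nodes shows that all nodes of U hold distinct variables.

Finally, steer U through any given node to a leaf, give that leaf −, and give + to everything else. Then U is used alone, so the variable at the given node does not occur in the other unit. The block is plain. □

### Proof of Lemma 4.4

Let S be the set of shared variables.

*Case 1: 2 ≤ |S| ≤ T.* Apply Lemma 4.2(b) to u, taking for Y the color variables of w that lie in S. This forces x ≠ 0 and x′ = 0 in u, for some x, x′ ∈ S. By Lemma 4.2(a), the signing extends to force x = 0 in w. Extend it to a total signing.

If w were a codeword, then x = 0, so u would be a codeword and x ≠ 0. Hence w is total. Then x′ ≠ 0, so u is total too.

*Case 2: |S| > T.* A codeword on either block has a zero in S, so the other block cannot then be total. Call a signing a *clash* if it forces a shared variable to be zero in one block and nonzero in the other. Any total extension of a clash proves the lemma. We assume that there is no clash and deduce u = w.

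*Step 1: routes agree.* The *route* of an inner node is the set of signed ancestors that steers to it. The route of a leaf is that of its gate. The route of a payload position is empty. Contradicting any member of a route forces the position to be zero.

If a signed variable α is not in the route of a position p, then some signing that does not contain α forces p to be nonzero. To see this, first give the other unit output +, treating color positions as belonging to A. This can be done through either half of its tree, and the two ways have no signed variable in common. So one of them avoids α. Then proceed according to p.

- For an inner node, use its route.
- For a payload position, steer to a gate that probes it. Again either half of the tree will do.
- For a leaf, use its route. Give one sign to its gate, one to the probe, and one to the whole active bank, with the required product. Any one of these three signs can be chosen freely, so α can be avoided.

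If α were in the route of a shared variable in one block but not in the other, such a signing together with the opposite of α would be a clash. Hence shared variables have the same routes in both blocks.

Comparing the sizes of routes gives two facts. A leaf of one block is neither a steering node nor payload in the other. A payload variable of one block can only be payload or a root in the other.

*Step 2: payload is never a root.* Suppose x is payload in u and a root in w. Give + to all leaves of w and to the color variables of u. Steer both units of u to gates that omit x. By Step 1, these choices are consistent.

Both units of w are used, so x ≠ 0 in w, while x = 0 in u. This is a clash. By symmetry, no payload variable of either block is a node of the other.

*Step 3: shared nodes occupy the same places.* Give + to all payload variables of both blocks, and add to the route of each leaf the appropriate sign of its gate. The argument of Step 1 shows that these extended routes also agree.

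A shared node therefore has the same signed ancestors in both blocks. Those ancestors are themselves shared, and so have the same depths. Thus the node occupies the same place in a tree of u as in a tree of w.

*Step 4: the trees coincide.* Since |S| > 6|D| + 3, some node is shared, and hence some root is shared. Exchanging units if necessary, let it be the root of A in both blocks.

Let y be any leaf of B in u. Steer to y, give it −, and give + to all remaining variables. In u, the root of A is forced to be zero. The only variables with sign − are y and some of its ancestors, and those ancestors are not leaves of w.

If y were not a leaf of B in w, then B would output + in w. So A would be used there, which is a clash. Hence all leaves of B are shared, and by Step 3 the trees of B coincide. Repeating the argument from their common root shows that the trees of A coincide.

*Step 5: the payload coincides.* Suppose y occupies a payload position p in u but does not occupy p in w. Choose a gate that probes p and whose active bank does not contain y in w. Steer to it, give y the sign −, and give + to all remaining variables.

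Both blocks use both units. The probe has sign − in u and + in w, while the gate and the active bank have sign + in both. So the two runs reach different leaves of this gate, which is a clash.

Hence u = w, contrary to the hypothesis. □
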